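# Full-Form Model-Free Adaptive Tracking of Arbitrary Bounded References for Invertible Minimum-Phase Multivariable Systems Started at Rest

Claude

*Autonomous unpublished manuscript*

*Abstract*—This note extends the convergence theorem of full-form model-free adaptive control (MFAC) from constant set points to arbitrary references that have a known bound and are revealed one step ahead. The plant is square, noise-free, continuously differentiable, invertible in its current input and minimum phase. It starts at rest at an equilibrium with stabilizable linearization. A new law is given for which, once one parameter exceeds a plant-dependent threshold, i) the tracking error tends to zero, the input is bounded and the output respects a prescribed limit; ii) no global Lipschitz condition, sign condition, diagonal dominance or knowledge of the orders is needed; iii) for a $C^s$ plant with $d$ scalar arguments, at most $\varepsilon^{-d/s-o(1)}$ errors exceed $\varepsilon$. For deterministic controllers, the exponent $d/s$ is optimal and the start at rest cannot be replaced by an arbitrary start. The law stores all past data and has a finite but very long commissioning stage.

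*Index Terms*—adaptive control, dynamic linearization, multivariable nonlinear systems, asymptotic tracking.

## I. INTRODUCTION

MFAC controls an unknown discrete-time plant through an equivalent dynamic linearization model (EDLM) fitted to input and output (I/O) data [2]. Hou and Xiong [3] analyzed the full-form scheme for one input and one output. In the multivariable case the coefficient of the EDLM is the pseudo Jacobian matrix (PJM), and its leading input block is usually assumed diagonally dominant [2]. Zhang [1, Theorem 2] asks only that this block be nonsingular with entries of fixed sign. For a Lipschitz plant starting at rest, that theorem asserts zero limiting error and bounded I/O whenever the reference is constant and a weight $\lambda$ is large. Full-form multivariable schemes are also studied in [4], and through frozen-time pole conditions in [5].

Exact tracking of every bounded reference is a harder task. It is classical for linear minimum-phase plants [6]. For the scalar plant $y(i+1)=f(y(i))+u(i)$ with unknown $f$, Xie and Guo [7] obtain tracking by nearest-neighbor estimation if the Lipschitz constant is below $3/2+\sqrt2$. They also show that this constant is critical for stabilization from arbitrary initial states. Liu [8] studies the vector stabilization problem, again with a known input channel. Berberich et al. [9] steer an unknown nonlinear plant along its equilibria. They need no minimum-phase condition, but they treat a constant set point, assume closed-loop persistent excitation and obtain practical convergence. Jang et al. [10] use an inverse model learned from previously collected data. To my knowledge, no earlier result gives exact tracking of all bounded references when the nonlinearity has arbitrary growth, the input map is unknown, and neither prior data nor a stabilizing controller is supplied.

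The contributions are as follows.

1) For invertible minimum-phase plants started at rest (Assumptions 1–4), both conclusions of [1, Theorem 2] are obtained for all references within a given bound. The Lipschitz and sign assumptions are removed, and the orders are unknown.
2) The number of errors larger than $\varepsilon$ is bounded, with the optimal exponent for every integer degree of smoothness.
3) It is shown that arbitrary initial states cannot be allowed, and that the threshold on $\lambda$ must depend on the plant.

The control law differs from that of [1], which can diverge for all large $\lambda$ even on a stable linear plant (Example 1). Several of its ingredients have precedents: reuse of the whole record [7], [11]; models consistent with the data [12], [13]; switching through a list of linear laws [14], [15]; and enlargement of a known safe set by continuity [16], [17]. The determinant argument used to count errors follows [18].

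Section II describes the plant and its EDLM. Section III gives the controller and the main theorems. Section IV contains two examples, and Section V concludes. The proofs are in Appendices A–C.

## II. EDLM FOR INVERTIBLE MULTIVARIABLE NONLINEAR SYSTEMS

This section states the assumptions and gives an EDLM that relates any two sampling instants. Throughout, $|\cdot|$ is the maximum norm.

Consider
$$y(i+1)=C\big(y(i),\dots,y(i-n_y+1),u(i),\dots,u(i-n_u+1)\big),\tag{1}$$
where $y(i),u(i)\in\mathbb R^m$. The map $C$ and the orders $n_y,n_u\ge1$ are unknown. Coordinates are centered at an equilibrium, so $C(0)=0$.

For a pair $l=(l_y,l_u)$ of positive integers, called pseudo orders, put
$$L_l(i)=\big(y(i),\dots,y(i-l_y+1),u(i),\dots,u(i-l_u+1)\big).$$
Write $n=(n_y,n_u)$. The regressor $L(i)=L_n(i)$ has dimension
$$d=m(n_y+n_u).$$
The state $x(i)$ is $L(i)$ with $u(i)$ deleted, so $y(i+1)=C(x(i),u(i))$.

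*Assumption 1:* $C$ is $s$ times continuously differentiable, for a given integer $s\ge1$.

*Assumption 2:* For each $x$, the map $u\mapsto C(x,u)$ is a bijection of $\mathbb R^m$.

Its inverse is written $u(i)=g(x(i),y(i+1))$. The map $g$ is continuous, by invariance of domain applied to $(x,u)\mapsto(x,C(x,u))$.

*Assumption 3 (minimum phase):*

a) For each $R>0$ there is $b$ such that, along every trajectory from $x(0)=0$, the bounds $|y(j)|\le R$ for $j\le i+1$ imply $|u(i)|\le b$.

b) The origin is globally asymptotically stable for the zero dynamics, that is, under $u(i)=g(x(i),0)$.

c) The linearization of the state equation at the origin is stabilizable.

*Assumption 4 (rest):* $y(i)=0$ for $i\le0$ and $u(i)=0$ for $i<0$.

*Remark 1:* Assumption 1 with $s=1$ is the smoothness assumed in [1]. Assumption 4 corresponds to the condition $\Delta y(i)=\Delta u(i)=0$, $i\le0$, of [1], after the measured initial values are subtracted. By Hadamard's theorem, Assumption 2 holds if $\partial C/\partial u(i)$ has a bounded inverse. If also $n_u=1$, Assumption 3 is automatic.

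Some conditions of this kind are unavoidable. Neither $y(i+1)=\arctan u(i)$ nor $y(i+1)=u(i)-u(i-1)$ can be regulated to the value $2$ by a bounded input. For the necessity of the minimum-phase condition in linear tracking, see [19].

The *history* at time $i$ is $H(i)=(y(i),u(i),y(i-1),u(i-1),\dots)$, with norm
$$\|H(i)\|=\sup_{k\ge0}2^{-k}\max\{|y(i-k)|,|u(i-k)|\}.$$
Fix an output limit $R>0$. Let $\mathcal H$ be the set of all histories $H(i)$, $i\ge0$, of trajectories from rest with $|y(j)|<R$ for $j\le i+1$. Also put
$$z(i)=\max\{|y(i)|,|u(i-1)|\}.$$

*Theorem 1:* Under Assumptions 1–4 there are $a\ge1$ and $b\ge R$ with the following properties.

i) All entries of histories in $\mathcal H$ are bounded by $b$, and $\mathcal H$ is totally bounded.

ii) Let $\Omega=\{\zeta\in\mathbb R^d:|\zeta|\le b+1\}$. For each $\zeta\in\Omega$ there is a polynomial map $P_\zeta$ of degree less than $s$, with $P_\zeta(0)=0$ and coefficients bounded by $a$, such that
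$$|C(\zeta')-C(\zeta)-P_\zeta(\zeta'-\zeta)|\le a|\zeta'-\zeta|^s,\qquad\zeta'\in\Omega.\tag{2}$$
Moreover $C$ is $a$-Lipschitz on $\Omega$, and histories $H,H'$ with regressors $L,L'\in\Omega$ satisfy
$$|C(L)-C(L')|\le a\|H-H'\|.\tag{3}$$

iii) For each $H\in\mathcal H$ there are trajectories $(y^\sigma,u^\sigma)$ from rest, $0\le\sigma\le1$, with each $u^\sigma(i)$ continuous in $\sigma$. The trajectory for $\sigma=0$ is zero, and $H$ is a history of the trajectory for $\sigma=1$. For some $c>0$ and $\theta\in(0,1)$,
$$\sup_{\sigma,i}|y^\sigma(i)|<R,\qquad\sup_\sigma z^\sigma(i)\le c\theta^i.\tag{4}$$

*Proof:* See Appendix A.

*Remark 2:* For $s=1$, $P_\zeta=0$ and (2) is a local form of the generalized Lipschitz condition of [1]. For $s=2$, $P_\zeta$ is multiplication by a PJM, and (2) is the full-form EDLM with a quadratic remainder.

## III. MFAC DESIGN AND STABILITY ANALYSIS

### A. Controller Design

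The controller knows $m$, $s$, the limit $R$ and an integer parameter $\lambda$. At time $i$ it has the measured I/O data and the next reference value $y^d(i+1)$. It first runs a commissioning stage, which calls a homing routine, and then it tracks.

Put $\tau=\lambda^{-\lambda}$. Call the plant *$\delta$-quiet at time $t$* if $z(j)\le\delta$ for $t-\lambda<j\le t$.

**Homing.** Consider all laws that give $u(i)$ as a linear function, with rational coefficients, of finitely many of $y(i),y(i-1),\dots$ and $u(i-1),u(i-2),\dots$. Fix a list $K_1,K_2,\dots$ in which each occurs infinitely often. When called at time $t$, the routine sets $k=1$, $t_1=t$ and $\delta_1=2/\lambda$. At each time $i\ge t$ it acts as follows.

1. If the plant is $\tau$-quiet, it stops.
2. If
$$z(i)>k\delta_k\Big(1-\frac1{2k}\Big)^{i-t_k},\tag{5}$$
it sets $t_{k+1}=i$ and $\delta_{k+1}=\max\{k\delta_k,z(i)\}$, and increases $k$ by one.
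3. It applies $K_k$.

**Commissioning.** A *word* is a sequence $U=(U_0,\dots,U_{2\lambda-1})$ in $\tau\mathbb Z^m$. Two words are *neighbors* if $|U-U'|\le\tau$. A *trial* of $U$ from time $t$ applies $u(t+k)=U_k$, $0\le k<2\lambda$, and then calls the homing routine. The word is *accepted* if
$$|y(t+k)|\le R-\frac2\lambda\quad(1\le k\le2\lambda),\qquad\text{and the plant is }\tfrac1\lambda\text{-quiet at }t+2\lambda.\tag{6}$$

The zero word is tried first. Then, as long as some accepted word has an untried neighbor, the lexicographically first such neighbor is tried. Let $t_0$ be the time at which this process ends. The process does not use the reference.

**Tracking.** Let $i\ge t_0$. A candidate value $u$ of $u(i)$ determines $L_l(i)$ and $H(i)$. Say that $(l,u)$ *explains* a vector $v$ if there is a polynomial map $P$ of degree less than $s$, with $P(0)=0$ and coefficients bounded by $\lambda$, such that
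$$\big|y(j+1)-v-P\big(L_l(j)-L_l(i)\big)\big|\le\lambda|L_l(j)-L_l(i)|^s,\qquad0\le j<i.\tag{7}$$
In other words, the outcome $y(i+1)=v$ would be compatible with an EDLM over the whole record.

The cost function is
$$J(l,u)=\frac{l_y+l_u}{\lambda}+\min_{0\le j<i}\Big\{|y^d(i+1)-y(j+1)|+\|H(i)-H(j)\|\Big\},\tag{8}$$
and the control law is
$$(l,u(i))\in\arg\min\big\{J(l,u):\ l\text{ is not discarded, and }(l,u)\text{ explains }y^d(i+1)\big\}.\tag{9}$$
After $y(i+1)$ is measured, the selected $l$ is *discarded* permanently if $(l,u(i))$ does not explain $y(i+1)$.

For each $l$ the feasible set in (9) is closed, and $J$ is continuous and coercive in $u$. Only finitely many $l$ have cost below a given level. Hence a minimizer exists whenever (9) is feasible. Ties are broken lexicographically, and $u(i)=0$ is used if (9) is infeasible.

### B. Stability Analysis

Let $e(i)=y^d(i)-y(i)$ and
$$N(\varepsilon)=\#\{i\ge1:|e(i)|>\varepsilon\}.$$

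*Theorem 2:* Let (1) satisfy Assumptions 1–4, and let $0<\varepsilon_0<R$. There is $\lambda_{\min}$ such that, for every integer $\lambda>\lambda_{\min}$, the time $t_0$ is finite and the following hold for every reference with $\sup_i|y^d(i)|\le R-\varepsilon_0$.

i) $\lim_{i\to\infty}e(i)=0$.

ii) $|y(i)|<R$ and $|u(i)|\le b$ for all $i$, and $|e(i)|<\varepsilon_0$ for all $i>t_0$.

iii) There is $M$, which may depend on $\lambda$ but not on the reference, such that
$$N(\varepsilon)\le M\varepsilon^{-d/s}\big(\log(1/\varepsilon)\big)^{1+d/s},\qquad0<\varepsilon\le\tfrac12.\tag{10}$$
For $s=1$ the logarithmic factor can be omitted.

*Proof:* See Appendix B.

The reference need not be slow, periodic or generated by any model. By (10), $\sum_i|e(i)|^q$ is finite for every $q>d/s$. In particular, the total squared error is finite if $s>d/2$.

In the next theorem, a *controller* is any deterministic rule that computes $u(i)$ from the measured I/O data and the reference up to time $i+1$. A sequence of controllers stands for any competing design indexed by $\lambda$.

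*Theorem 3:*

i) Fix $m,n_y,n_u,s$ and $r>0$. For every sequence of controllers there is one plant satisfying Assumptions 1–4 on which each controller, for some reference bounded by $r$, has
$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac ds.$$

ii) For every sequence of controllers and every reference there is a smooth scalar plant
$$y(i+1)=f(y(i))+u(i),\qquad f(0)=0,\tag{11}$$
on which infinitely many of the controllers give an unbounded output from $y(0)=1$.

iii) For every single controller and every reference there is a smooth plant (11), with $|f'|\le12$, whose output from rest is either identically zero or unbounded.

*Proof:* See Appendix C.

Every smooth plant (11) satisfies Assumptions 1–3. So part ii) shows that Assumption 4 cannot simply be deleted, and part iii) shows that $\lambda_{\min}$ must depend on the plant. These two parts adapt the escape argument of [7]. They also explain why Theorem 2 is compatible with the limit $3/2+\sqrt2$.

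## IV. EXAMPLES

*Example 1:* Consider $y(i+1)=Ay(i)+Bu(i)$ with
$$A=\begin{bmatrix}0&-3\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
This plant is stable and has no finite zeros. Its input block is constant, positive and diagonally dominant. It satisfies the three assumptions printed in [1]; a fourth is cited there from [3] without being stated.

Apply the law of [1] from rest, with $l_y=l_u=1$, fixed step factors $\rho_1,\rho_2\in(0,1)$, a constant $y^d\ne0$ and the exact initial estimate $[A\ B]$. The estimate never changes. With $G=B(B^TB+\lambda I)^{-1}B^T$, the closed loop is
$$\Delta y(i+1)=(I-\rho_1G)A\,\Delta y(i)+\rho_2Ge(i),\qquad e(i+1)=e(i)-\Delta y(i+1).$$
Its eigenvalues $\mu$ solve
$$\det\big[(\mu-1)\big(\mu I-(I-\rho_1G)A\big)+\rho_2\mu G\big]=0.$$

Put $\mu=1+w/\lambda$, multiply the matrix by $\lambda$, and let $\lambda\to\infty$. The limit equation is $\det[w(I-A)+\rho_2BB^T]=0$. The matrix $(I-A)^{-1}BB^T$ has trace $-2$ and determinant $9$, so both roots $w$ have real part $\rho_2>0$. For all large $\lambda$, two eigenvalues therefore lie outside the unit circle.

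Their spectral projection converges to a projection onto $\{\Delta y=0\}$, a subspace that contains the initial vector $(0,y^d)$. Hence the output is unbounded for all large $\lambda$. The printed assumptions of [1] thus do not suffice for its law. Theorem 2 applies to this plant.

*Example 2:* Let $m=2$, let $\operatorname{Rot}(\alpha)$ be the rotation through $\alpha$, and let the sine act componentwise. Consider
$$y(i+1)=3\exp\big(y(i)^Ty(i)\big)\,y(i-1)+\operatorname{Rot}(y_1(i))\Big[u(i)+\sin u(i)+\tfrac14u(i-1)\Big].$$
The plant is unstable and is not globally Lipschitz. Every entry of its input Jacobian changes sign, and this Jacobian is singular when a component of $u(i)$ equals $\pi$.

The map $u\mapsto u+\sin u$ is bijective, and $|u+\sin u|\ge|u|/2$. Bounded outputs therefore give $|u(i)|\le c+\frac12|u(i-1)|$, with $c=0$ when the outputs vanish. The linearization at the origin has its zeros at $-1/8$, so it is stabilizable. Thus Assumptions 1–3 hold for every $s$, and Theorem 2 applies from rest for every $R$.

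## V. CONCLUSION

A smooth, invertible, minimum-phase plant that starts at rest can be made to track every reference within a given bound using I/O data alone. The number of errors above $\varepsilon$ then has the optimal exponent $d/s$.

The result concerns what feedback can achieve. The law needs exact measurements and growing memory, it solves a nonconvex problem at each step, and its commissioning stage is too long for practical use. Tolerance to noise and efficient commissioning are not established here.

## APPENDIX A

Proof of Theorem 1:

i) Assumption 3a) gives $b$, which we enlarge so that $b\ge R$. Entries of lag at least $k$ contribute at most $2^{1-k}b$ to a distance in $\mathcal H$. The remaining entries lie in a bounded finite-dimensional set. Hence $\mathcal H$ is totally bounded.

ii) Taylor's theorem on the compact convex set $\Omega$ gives (2) and the Lipschitz bound. Since $|L-L'|\le2^{n_y+n_u}\|H-H'\|$, enlarging $a$ gives (3).

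iii) The gains that stabilize the linearization form a nonempty open set, so one of them, $K$, is rational. By stability in the first approximation there are $\delta_0,M_0>0$ and $\theta\in(0,1)$ such that, if $u=Kx$ is applied from time $t$ on,
$$|x(t)|\le\delta\le\delta_0\quad\Longrightarrow\quad z(i)\le M_0\theta^{i-t}\delta\quad(i>t).\tag{12}$$

Let $H=H(p-1)$ come from a trajectory with outputs $y(1),\dots,y(p)$. Starting from rest, use $g$ to produce the outputs $\sigma y(1),\dots,\sigma y(p)$. The resulting inputs are continuous in $\sigma$. They vanish for $\sigma=0$, and by Assumption 2 they are the original inputs for $\sigma=1$.

The states $x^\sigma(p)$ form a compact set. Global asymptotic stability of a continuous map is uniform on compact sets. So there is $q$, independent of $\sigma$, such that $q$ steps of the zero dynamics give
$$|x^\sigma(p+q)|\le\min\{\delta_0,R/(2M_0)\}.$$
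Apply $u=Kx$ from then on. Continuity in $\sigma$ is preserved, and (12) gives (4). ∎

## APPENDIX B

Proof of Theorem 2:

In Steps 1–4, "large $\lambda$" refers to a threshold that depends only on the plant, $s$, $R$ and $\varepsilon_0$.

**Step 1: Homing.** *There is $c_0$ such that, for large $\lambda$, a call at a $(2/\lambda)$-quiet time $t$ stops in finite time and keeps $z\le c_0/\lambda$.*

Choose $k_*$ such that $K_{k_*}$ is the law $u=Kx$, $k_*\ge M_0$ and $1-1/(2k_*)\ge\theta$. Let $\lambda$ exceed $n_y$, $n_u$ and the memory lengths of $K_1,\dots,K_{k_*}$.

By construction, $z(j)\le\delta_k$ for $t-\lambda<j\le t_k$. After $t_k$ we have $z(j)\le k\delta_k$ until (5) next occurs. Suppose it occurs at time $i$ with $k<k_*$. Linearity of $K_k$ gives $|L(i-1)|\le c\delta_k$, with $c\ge k_*$ independent of $\lambda$. If $c\delta_k\le1$, then $|y(i)|\le ac\delta_k$, and so $\delta_{k+1}\le ac\delta_k$.

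By induction, for large $\lambda$,
$$\delta_k\le2(ac)^{k_*}/\lambda\le\min\{\delta_0,1/c\}$$
for every index $k\le k_*$ that is reached. By (12), the event (5) cannot occur at index $k_*$. This proves the bound on $z$. If the routine never stopped, (5) would fail forever at its last index. Then $z(i)\to0$ and the plant would become $\tau$-quiet, a contradiction.

**Step 2: Commissioning is safe and finite.**

Compare two runs of length $2\lambda$ whose initial states differ by at most $2\tau$ and whose inputs differ by at most $\tau$. Suppose the regressors of the first run are bounded by $b$. For large $\lambda$,
$$\eta:=2\tau a^{2\lambda}\le\frac1{2\lambda}.\tag{13}$$
By induction, the regressors after $k$ steps differ by at most $2\tau a^k$, so both lie in $\Omega$. Thus all inputs and outputs of the two runs differ by at most $\eta$.

We show by induction over the trials that all outputs satisfy $|y|<R$. All inputs are then bounded by $b$. The first trial has zero output and is accepted. Every later trial starts at a $\tau$-quiet time and uses a neighbor of an accepted word. Compare it with the trial of that word. By (6) and (13), its outputs are below $R$, and the plant is $(2/\lambda)$-quiet when the word ends. By Step 1, homing then stops, with outputs at most $c_0/\lambda<R$. This completes the induction.

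Every word that is tried is bounded by $b$, and no word is tried twice. Hence $t_0<\infty$.

**Step 3: The record is dense.** *Given $\delta>0$, for all sufficiently large $\lambda$ every element of $\mathcal H$ is within $\delta$ of some $H(j)$ with $0\le j<t_0$.*

Since $\mathcal H$ has a finite $\delta/2$-net, it suffices to approximate one fixed $H\in\mathcal H$ within $\delta/2$. Take the family of Theorem 1 iii), with $H$ the history at time $p-1$ for $\sigma=1$. Let $U^\sigma$ consist of the first $2\lambda$ inputs. By (4), for large $\lambda$ and all $\sigma$,
$$|y^\sigma(j)|\le R-\frac3\lambda\ \text{ for all }j,\qquad z^\sigma(j)\le\frac1{2\lambda}\ \text{ for }j>\lambda.$$
By the comparison in Step 2, any word within $\tau$ of some $U^\sigma$ is accepted if it is tried.

Choose $0=\sigma_0<\dots<\sigma_q=1$ with $|U^{\sigma_k}-U^{\sigma_{k-1}}|<\tau$. Round each $U^{\sigma_k}$ coordinatewise to a word $V_k$ within $\tau/2$. Then $V_0=0$. Also $|V_k-V_{k-1}|<2\tau$, so consecutive words are neighbors. By induction, every $V_k$ is tried and accepted.

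Let the trial of $V_q$ start at time $t$. Its samples are within $\eta$ of those of $(y^1,u^1)$. The samples at times $t-\lambda<j<t$ are at most $\tau$, and older samples have weight at most $2^{-\lambda}$. Therefore
$$\|H(t+p-1)-H\|\le\max\{\eta,2^{-\lambda}b\},$$
which tends to zero as $\lambda\to\infty$.

**Step 4: Proof of ii).**

Choose $\delta$ small and then $\lambda\ge a$ large, so that Step 3 applies and
$$\kappa:=\frac{n_y+n_u}{\lambda}+(1+a)\delta<\min\{1,\varepsilon_0/a\}.$$
Let $i\ge t_0$. Assume inductively that $|y(j)|<R$ for $j\le i$ and that the true pair $n$ is not discarded.

Put $u^*=g(x(i),y^d(i+1))$, and let $H^*$ be the history obtained with $u(i)=u^*$. Then $H^*\in\mathcal H$. By (2), the pair $(n,u^*)$ explains $y^d(i+1)$, so (9) is feasible. By (3) and Step 3, the minimizer satisfies
$$J(l,u(i))\le\frac{n_y+n_u}{\lambda}+(1+a)\min_{0\le j<i}\|H^*-H(j)\|\le\kappa.\tag{14}$$

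Let $j$ attain the minimum in (8) for the selected input. Then $|u(i)-u(j)|\le1$, so $L(i)\in\Omega$. Using (3) again,
$$|e(i+1)|\le|y^d(i+1)-y(j+1)|+a\|H(i)-H(j)\|\le a\kappa<\varepsilon_0.$$
Hence $|y(i+1)|<R$ and $|u(i)|\le b$. By (2), $(n,u(i))$ explains $y(i+1)$, so $n$ is not discarded. This closes the induction and proves ii).

**Step 5: Counting errors, and proof of i).**

From now on $\lambda$ is fixed. Constants may depend on $\lambda$ but not on the reference. By (14), every selected pair has $l_y+l_u\le\lambda$. So at most $\lambda^2$ pairs are ever selected, and at most $\lambda^2$ steps end in a discard.

Fix one such $l$, and put $D=m(l_y+l_u)$ and $\zeta_i=L_l(i)$. Call $i\ge t_0$ *bad* if $l$ is selected at $i$, is not discarded at that step, and $|e(i+1)|>\varepsilon$.

At a bad time, $(l,u(i))$ explains both $y^d(i+1)$ and $y(i+1)$. Subtract the two instances of (7) and take a component in which the error exceeds $\varepsilon$. This gives a scalar polynomial $W_i$ of degree less than $s$ with
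$$|W_i(\zeta_i)|>\varepsilon,\qquad|W_i(\zeta_j)|\le2\lambda|\zeta_j-\zeta_i|^s\quad(0\le j<i).\tag{15}$$

If $s=1$, then $W_i$ is constant. The points $\zeta_i$ at bad times are therefore $\varepsilon/(2\lambda)$-separated in $[-b,b]^D$, and there are $O(\varepsilon^{-D})$ of them.

For general $s$, write $W_i(\zeta)=w_i^T\phi(\zeta)$, where $\phi$ lists the $\nu$ monomials of degree less than $s$. The Euclidean norms of $w_i$ and $\phi(\zeta_i)$ are bounded by a constant $\beta$. For small $\varepsilon$, divide $[-b,b]^D$ into $O(h^{-D})$ cells of side at most $h$, where
$$h^s=\varepsilon/\log(1/\varepsilon).$$
Suppose that bad times $i_1<\dots<i_q$ have their points in one cell, and that
$$q\le\frac{\log^2(1/\varepsilon)}{\beta^2+4\lambda^2}.\tag{16}$$
Put $\phi_k=\phi(\zeta_{i_k})$ and $S_k=h^{2s}I+\sum_{j<k}\phi_j\phi_j^T$. By (15) and (16),
$$w_{i_k}^TS_kw_{i_k}\le(\beta^2+4\lambda^2)\,q\,h^{2s}\le\varepsilon^2.$$
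Since $|w_{i_k}^T\phi_k|>\varepsilon$, the Cauchy–Schwarz inequality gives $\phi_k^TS_k^{-1}\phi_k\ge1$. Hence $\det S_{k+1}\ge2\det S_k$, and
$$2^q\le(1+q\beta^2h^{-2s})^\nu.$$
Together with (16), this forces $q=O(\log(1/\varepsilon))$. For small $\varepsilon$ this is less than the largest integer allowed by (16). So each cell contains the points of only $O(\log(1/\varepsilon))$ bad times, and the number of bad times for $l$ is
$$O\big(\varepsilon^{-D/s}(\log(1/\varepsilon))^{1+D/s}\big).\tag{17}$$

Sum over the selected pairs, and add the commissioning steps and the discards. For each $\varepsilon>0$ this gives a finite bound on $N(\varepsilon)$ that is independent of the reference. Part i) follows.

**Step 6: Proof of iii).**

Suppose the pair selected at time $i$ has $l_y+l_u>n_y+n_u$. The first inequality in (14) then gives
$$\frac1{\lambda(1+a)}\le\min_{j<i}\|H^*-H(j)\|\le|u^*-u(i)|+\min_{j<i}\|H(i)-H(j)\|.$$
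So one of the last two terms is at least $\gamma=1/(2\lambda(1+a))$.

The second term can be this large only a bounded number of times, because $\mathcal H$ is totally bounded. For the first term, note that
$$u^*-u(i)=g(x(i),y^d(i+1))-g(x(i),y(i+1)).$$
Since $g$ is uniformly continuous on compact sets, $|u^*-u(i)|\ge\gamma$ implies $|e(i+1)|>\varepsilon_1$ for a fixed $\varepsilon_1>0$. By Step 5, this also happens a bounded number of times.

At all other tracking times the selected pair has $D\le d$. The counts of Step 5 now give (10), without the logarithm when $s=1$. ∎

## APPENDIX C

Proof of Theorem 3:

**Part i).** We perturb a linear plant by small bumps with random signs, and use the reference to lead the regressor to bumps that have not been visited.

*The linear plant.* Put $p=n_y+n_u$, and let $C_0$ be the plant
$$y(i+1)=y(i-n_y+1)+u(i)+\tfrac12u(i-n_u+1).$$
Every sequence $\xi$ that vanishes for $i<0$ gives a trajectory from rest by
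$$u(i)=\xi(i)-\xi(i-n_y),\qquad y(i)=\xi(i-1)+\tfrac12\xi(i-n_u).$$
The polynomials $1-X^{n_y}$ and $X+\frac12X^{n_u}$ are coprime, so their Sylvester matrix is nonsingular. Thus $L(i)$ is an invertible linear function of $(\xi(i),\dots,\xi(i-p+1))$.

Consequently each $\zeta\in\mathbb R^d$ equals $L(p-1)$ on a *nominal trajectory* whose outputs $y(1),\dots,y(p)$ are $O(|\zeta|)$. The earlier regressors of this trajectory lie in the proper subspace $\Pi$ that corresponds to $\xi(i-p+1)=0$.

Choose a closed cube $E$ that is disjoint from $\Pi$ and from the subspace $\{y(i)=0\}$. Take it so near the origin that the nominal outputs for $\zeta\in E$ are bounded by $r$.

*The perturbation.* For $k\ge k_0$, with $k_0$ large, choose disjoint cubes $E_k\subset E$ of side $2^{-k}$. Divide $E_k$ into $\nu_k=2^{d(k^2-k)}$ cells of side $h_k=2^{-k^2}$, and put $\varepsilon_k=h_k^s/k$.

Let $\chi$ be smooth, equal to $1$ on $|\zeta|\le1/4$ and supported in $|\zeta|<1/2$. On a cell of $E_k$ with center $\zeta_c$, define
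$$\psi(\zeta)=\pm2\varepsilon_k\,\chi\big((\zeta-\zeta_c)/h_k\big),$$
with independent fair signs for the different cells. Put $\psi=0$ elsewhere. The derivatives of order at most $s$ are $O(1/k)$ on $E_k$, so $\psi\in C^s$. For large $k_0$, its Lipschitz constant is at most $1/10$.

Let $C$ be $C_0$ with $\psi$ added to its first component. By the contraction principle, Assumption 2 holds, and $g$ is globally Lipschitz uniformly in the signs. Moreover,
$$|u(i)|\le3\max_{-1\le j<n_y}|y(i-j)|+\tfrac34\max_{1\le j<n_u}|u(i-j)|,\tag{18}$$
where an empty maximum is zero. This gives Assumptions 3a) and 3b). Assumption 3c) holds because $C=C_0$ near the origin and $C_0$ is reachable.

*The reference.* Fix a controller. The reference is built in stages $k=k_0,k_0+1,\dots$, and stage $k$ consists of $\nu_k/8$ blocks. In stage $k$, a *miss* is an error larger than $\varepsilon_k$. A block ends at its first miss. Otherwise it runs through two phases.

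- Phase A holds $y^d=0$ until $|x|\le13\varepsilon_k$. By (18), this happens in finite time if there is no miss.
- Phase B picks the first cell of $E_k$ whose interior no regressor has yet entered. It then plays the $p$ nominal outputs that lead to the center of this cell.

Since $\psi=0$ on $\Pi$, the nominal trajectory is also a trajectory of $C$, except that its last output changes by $2\varepsilon_k$. The Lipschitz property of $g$ therefore gives a constant $c$, independent of $k_0$, such that every step of phase B without a miss has its regressor within $c\varepsilon_k$ of the nominal one. For large $k_0$ we have $c\varepsilon_k\le h_k/4$.

Only the first and the last step of a block can have a regressor in $E$. Indeed, the other steps of phase A have $|y(i)|\le\varepsilon_k$, and the other steps of phase B have regressors within $c\varepsilon_k$ of $\Pi$. Up to the end of stage $k$, at most $2\sum_{j\le k}\nu_j/8\le\nu_k/2$ cells are therefore entered. So an unvisited cell is always available.

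*The count.* Suppose a block reaches the last step of phase B. The closed loop has so far depended only on the signs of cells already entered. Hence the sign of the target cell is independent of the past and of the input now chosen.

If the regressor is farther than $h_k/4$ from the center, a miss is certain. Otherwise $\psi=\pm2\varepsilon_k$ there, and at least one of the two signs gives a miss. So every block contains a miss with conditional probability at least $1/2$.

By Azuma's inequality, stage $k$ contains at least $\nu_k/32$ misses with probability tending to one. Almost surely this happens for infinitely many $k$. Since $\log\nu_k/\log(1/\varepsilon_k)\to d/s$, the claimed bound holds almost surely for the fixed controller. There are only countably many controllers, so one choice of signs serves for all of them.

**Part ii).** Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. Put
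$$f(y)=\sum_{k\in\mathbb Z\setminus\{0\}}10|k|^3\omega_k\,\chi(y-k),$$
where the $\omega_k$ are independent and uniform on $[-1,1]$.

Fix a controller, and suppose that $|y(j+1)|\ge|y(j)|+2$ for all $j<i$. Let $k$ be an integer nearest to $y(i)$. Then $|k|\ge2i+1$, and $\omega_k$ has not yet affected the trajectory. Given the other coefficients, $y(i+1)$ is uniform on an interval of length $20|k|^3$. The conditional probability that $|y(i+1)|<|y(i)|+2$ is thus at most
$$\frac{2|k|+5}{20|k|^3}\le\frac7{20(2i+1)^2}.$$
These bounds sum to less than $1/2$. So each controller gives an unbounded output with probability at least $1/2$. By the reverse Fatou lemma, with probability at least $1/2$ infinitely many of them do so.

**Part iii).** Until the output first leaves zero, the run does not depend on $f$. If it never leaves zero, there is nothing to prove. Otherwise let $y(t)\ne0$ be the first nonzero output.

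Take a smooth $\chi$ supported in $(\frac12,\frac32)$, with $\chi(1)=1$ and $|\chi'|\le3$. For $i\ge t$ define recursively
$$y(i+1)=u(i)+4\omega_i|y(i)|,$$
where $\omega_i=1$ if $u(i)\ge0$ and $\omega_i=-1$ otherwise. Then $|y(i+1)|\ge4|y(i)|$. The terms of
$$f(y)=\sum_{i\ge t}4\omega_i|y(i)|\,\chi\big(y/y(i)\big)$$
therefore have disjoint, locally finite supports. This $f$ is smooth, satisfies $f(0)=0$ and $|f'|\le12$, and generates the unbounded trajectory just defined. ∎
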